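# Does maximum margin require nearest neighbour search?

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbour rule has the largest possible margin in input space, but it is slow in high dimension. Approximate search is fast only when it gives up part of that margin. We show that no margin needs to be given up. For every $\ell_p$ norm with $1<p<\infty$, any feasible margins on $m$ training points are attained by a classifier of polynomial size. Its prediction time is polynomial in $\log m$, the dimension and the number of bits of precision. Unconditional lower bounds on memory accesses show that both the range of $p$ and the radius are sharp.

## 1. Introduction

A classifier has margin $r$ at a training point if no perturbation of size at most $r$ changes its prediction there. The nearest neighbour rule attains every margin below half the distance between the classes, and no classifier does better. This links it to large margin classification in metric spaces (von Luxburg & Bousquet, 2004) and to adversarial robustness (Khoury & Hadfield-Menell, 2018).

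The difficulty is the cost of prediction. Gottlieb et al. (2014) evaluate large margin classifiers by approximate search, in time exponential in the doubling dimension. Mount et al. (2000) compute the label of the nearest neighbour faster than the neighbour itself, in fixed dimension. The networks constructed for optimal robust memorisation have size at least linear in the number of examples (Li et al., 2022; Yu et al., 2024; Egosi et al., 2025; Kim et al., 2025). These works leave open whether maximum margin, polynomial space and sublinear prediction time can be had together in high dimension.

We show that they can, for any number of classes and every $1<p<\infty$, with prediction time only polylogarithmic in the number $m$ of examples. For $p=2$, space $m^{1+\alpha}$ already allows time close to $m^{1-\alpha/2}$ when $\alpha\le4/5$. At logarithmic precision, a randomised version of our classifier reads polylogarithmically many memory cells. In contrast, $m^{\Omega(1)}$ cells must be read if $p\in\{1,\infty\}$, or if the nearest neighbour rule must be followed slightly beyond the maximum margin.

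## 2. Motivation and Definitions

Let $S=\{(\mathbf x_i\in\mathbb R^d,y_i)\}_{i=1}^m$ be a dataset with at least two labels. Indices $a,b$ are *enemies* if $y_a\ne y_b$. We write $\|\cdot\|$ for the $\ell_p$ norm and $\|\cdot\|_2$ for the Euclidean norm. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $p$.

**Definition 1 (Margin)** *Given radii $r_1,\dots,r_m>0$, index $i$ covers a query $\mathbf q$ if $\|\mathbf q-\mathbf x_i\|\le r_i$. A classifier attains these margins if it outputs $y_i$ whenever $i$ covers $\mathbf q$. The margins are feasible if*
$$g=\min_{y_a\ne y_b}\big(\|\mathbf x_a-\mathbf x_b\|-r_a-r_b\big)>0 .$$

Margins can be attained exactly when they are feasible. A common radius $r$ is feasible exactly when it is below the *maximum margin*
$$\gamma^*=\tfrac12\min_{y_a\ne y_b}\|\mathbf x_a-\mathbf x_b\|.$$

**Definition 2 (Precision)** *The precision of a feasible instance is*
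$$L=2+\log_2d+\log_2\frac{\max_i\max\{\|\mathbf x_i\|,r_i\}}{\min\{g,r_1,\dots,r_m\}} .$$

Our costs are polynomial in $L$, so they depend only logarithmically on the margin left unused. On digital inputs none is left unused. Suppose that $p$ is an integer and that data and queries have $B$-bit integer coordinates. The radius defined by $(2r)^p=(2\gamma^*)^p-\frac12$ covers every query at distance less than $\gamma^*$ from the data, and it has $L=O(B+\log d)$.

A simple example shows why approximate nearest neighbours do not suffice. Take $p<\infty$, labels $\pm1$ and a common radius $r<\gamma^*$. Append the coordinate $y_iH$ to each $\mathbf x_i$, and append $0$ to a covered query. The radius $(H^p+r^p)^{1/p}$ is feasible for the new data and still covers the query. As $H$ grows, the distances from the query to all $m$ points become equal up to a factor $1+o(1)$. Every point of either class is then a valid approximate neighbour, while $L$ has grown by only $O(\log H)$.

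### 2.1. Earlier search bounds

The label of a $(1+\epsilon)$-approximate neighbour is guaranteed to be correct for $r<\gamma^*/(1+\epsilon/2)$. In Euclidean space such a neighbour can be found in time polynomial in $d$, $\log m$ and $1/\epsilon$, using space $m^{\tilde O(1/\epsilon^2)}$ (Indyk & Motwani, 1998; Kushilevitz et al., 2000). The exponent diverges as $r\to\gamma^*$.

This is inherent in searching for a neighbour. With a constant number of memory accesses, an exponent of order $1/\epsilon^2$ is necessary (Andoni et al., 2006). Under the Strong Exponential Time Hypothesis, any fixed polynomial preprocessing time forces the query exponent towards one as $\epsilon\to0$ (Rubinstein, 2018). Exact point location is fast, but uses space $m^{O(d)}$ (Meiser, 1993).

### 2.2. Cost model

We measure time on a real RAM with rounding, powers and Gaussian sampling. We also count memory accesses, in the usual cell-probe model. There, computation and shared random bits are free, and $m$, $d$, $L$ and the unit of length are public. In our upper bounds a cell has $O(dL+\log m)$ bits, enough for one example.

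## 3. Fast Prediction at Maximum Margin

Throughout Sections 3 and 4, $1<p<\infty$.

We first pass to integers. Choose the unit of length so that $\min\{g,r_1,\dots,r_m\}=6d$. Round data and queries to $\mathbb Z^d$, which moves each by at most $d/2$, and replace $r_i$ by $\lceil r_i\rceil+d$. Covered queries stay covered, and the new gap is at least $d\ge1$. Queries outside a cube containing all the balls may receive any label. We can therefore assume that $g\ge1$, that all coordinates and radii are integers of $O(L)$ bits, and that queries come from a set $Q$ of size $2^{O(dL)}$.

Define the *excess* of index $i$ at the query $\mathbf q$ by
$$E_i=r_i\left(\frac{\|\mathbf q-\mathbf x_i\|^p}{r_i^p}-1\right).$$
Thus $i$ covers $\mathbf q$ exactly when $E_i\le0$. One excess is a difference of two nearly equal numbers, and is hard to approximate. The sum of the excesses of two enemies, however, is a sum of nonnegative terms.

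Let $f(t)=|t|^p$ and $D_w(h)=f(w+h)-f(w)-f'(w)h\ge0$. For $\kappa>0$ put
$$
\begin{aligned}
j_\kappa(w,v)&=f(v)+\kappa^{-1}f\big((1+\kappa)w-\kappa v\big)-(1+\kappa^{-1})f(w)\\
&=D_w(v-w)+\kappa^{-1}D_w\big(-\kappa(v-w)\big)\ \ge 0 .
\end{aligned}\tag{1}
$$

**Lemma 3 (Pair identity)** *For enemies $a,b$, let*
$$\mathbf v=\frac{\mathbf q-\mathbf x_b}{r_b},\qquad \mathbf w_a=\frac{\mathbf x_a-\mathbf x_b}{r_a+r_b},\qquad \kappa_a=\frac{r_b}{r_a},\qquad s_a=(r_a+r_b)(\|\mathbf w_a\|^p-1).$$
*Then $s_a\ge1$ and*
$$E_a+E_b=s_a+r_b\sum_{k=1}^dj_{\kappa_a}(w_{ak},v_k).\tag{2}$$

**Proof of Lemma 3.** We have $(1+\kappa_a)\mathbf w_a-\kappa_a\mathbf v=(\mathbf x_a-\mathbf q)/r_a$. By (1), the last term of (2) equals
$$(E_b+r_b)+(E_a+r_a)-(r_a+r_b)\|\mathbf w_a\|^p,$$
which proves the identity. Since $\|\mathbf w_a\|\ge1$, we have $s_a\ge(r_a+r_b)(\|\mathbf w_a\|-1)\ge g\ge1$. ∎

For $p=2$ and equal radii this is the parallelogram law, and the right side of (2) is a squared Euclidean distance. For general $p$ it can still be minimised approximately.

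**Theorem 4 (Enemy search)** *There is a constant $C_p$ with the following property. For every index $b$ and integer $M\ge1$, a randomised structure can be built in time and space $Mm^{C_p}(dL)^{O(1)}$. For each $\mathbf q\in Q$, with probability at least $1-O(L^22^{-M})$, it returns an enemy $a$ of $b$ such that*
$$E_a+E_b\le\tfrac32\min_{a':\,y_{a'}\ne y_b}(E_{a'}+E_b).\tag{3}$$
*Every query takes time $M(dL\log m)^{O(1)}$ and reads $O(ML^2)$ cells.*

We prove this in Section 4. Its constant factor approximation is enough to obtain the exact label.

**Theorem 5 (Fast maximum margin)** *Let $1<p<\infty$, and consider any dataset with feasible margins.*

1. *In time and space $m^{O(1)}(dL)^{O(1)}$ one can build, with probability at least $0.99$, a deterministic classifier that attains these margins. It evaluates every query in time $(dL\log m)^{O(1)}$.*
2. *Within the same space, a randomised classifier reads $O(L^3\log L)$ cells and is correct on each covered query with probability at least $0.99$.*

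*The exponent of $m$ depends only on $p$.*

**Proof of Theorem 5.** Build independent structures from Theorem 4 for all $b$. Given $\mathbf q$, start from $b=1$ and repeat:

1. If $E_b<1$, output $y_b$.
2. Query the structure of $b$ to obtain $a$. If $E_a>E_b/2$, output $y_b$.
3. Replace $b$ by $a$.

Initially $E_b\le2^{O(L)}$, and each replacement at least halves it. There are therefore $O(L)$ rounds, and no index is visited twice.

Suppose that $a^*$ covers $\mathbf q$ and that (3) holds in every round. Consider a round in which $y_b\ne y_{a^*}$. Lemma 3 gives $E_b\ge1-E_{a^*}\ge1$, so the first rule does not stop the procedure. By (3),
$$E_a+E_b\le\tfrac32(E_{a^*}+E_b)\le\tfrac32E_b,$$
so neither does the second. Hence the procedure can only stop at the correct label.

For the first claim, take $M=O(dL+\log m)$. By the union bound, with probability $0.99$, inequality (3) holds for all $b$ and all $\mathbf q\in Q$ simultaneously. For the second, take $M=O(\log L)$. The structure used in a round is independent of the earlier rounds, so the failure probability is $O(L^32^{-M})\le0.01$. ∎

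The first classifier is correct on the whole of every ball, even against an adversary who has read its memory. It need not find a covering point, and it does not decide whether one exists.

The exponent of $m$ in Theorem 5 is large. In the Euclidean case, slightly superlinear space already gives sublinear time.

**Theorem 6 (Euclidean trade-off)** *Let $p=2$, and fix $\alpha\in(0,4/5]$ and $\epsilon>0$. Every common margin $r<\gamma^*$ is attained by a deterministic classifier with space $m^{1+\alpha+\epsilon}(dL)^{O(1)}$ and prediction time $m^{1-\alpha/2+\epsilon}(dL)^{O(1)}$.*

**Proof of Theorem 6.** We use the following result of Andoni & Razenshteyn (2015). For $N$ Euclidean points, a radius $R$ and $c>1$, put $\rho=1/(2c^2-1)$. There is a structure with space $N^{1+\rho+o(1)}$ and query time $N^{\rho+o(1)}$, up to factors polynomial in $d$. If some point is within $R$ of the query, it returns one within $cR$ with probability at least $0.9$.

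Here $j_1(w,v)=2(v-w)^2$, so (2) becomes
$$E_a+E_b=\big\|(\sqrt{2r}\,\mathbf w_a,\sqrt{s_a})-(\sqrt{2r}\,\mathbf v,0)\big\|_2^2 .\tag{4}$$
Let $N=\lceil m^{3\alpha/4}\rceil$. Sample $8N$ indices uniformly and independently, and call them anchors. Independently, partition the data at random into $O(m/N)$ groups of size at most $N$.

Fix a small $\eta>0$ and put $c=\sqrt2/(1+\eta)$. Take each anchor $b$, each group, and each power $T$ of $1+\eta$ in $[1,2^{O(L)}]$. Build the cited structure with $R=\sqrt T$ on the points $(\sqrt{2r}\,\mathbf w_a,\sqrt{s_a})$, where $a$ ranges over the enemies of $b$ in that group.

Given $\mathbf q$, scan the anchors for one of least excess, $b$. If $E_b<1$, output $y_b$. Otherwise choose $T\in[E_b,(1+\eta)E_b]$ and query every group. If some returned index covers $\mathbf q$, output its label. If none does, output $y_b$.

Let $a^*$ cover $\mathbf q$. The output is correct if $y_b=y_{a^*}$. Otherwise $E_b\ge1$ and $E_{a^*}+E_b\le T$. With probability $0.9$, the group of $a^*$ then returns an index $a$ with $E_a+E_b\le c^2T<2E_b$, that is, with $E_a<E_b$.

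The expected number of indices whose excess is below that of every anchor is at most $\sum_{i=1}^m(1-i/m)^{8N}\le m/(8N)$. Each of them other than $a^*$ shares the group of $a^*$ with probability at most $N/m$. Thus, except with probability $1/8$, the only possible such $a$ is $a^*$. The output is correct with probability above $3/4$.

A majority vote over $O(dL)$ independent copies is, with high probability, correct on all covered queries in $Q$. Up to factors $(dL)^{O(1)}$, the space is $mN^{1+\rho+o(1)}$ and the time is $N+mN^{\rho-1+o(1)}$. Finally, $\rho\to1/3$ as $\eta\to0$, and $3\alpha/4\le1-\alpha/2$. ∎

## 4. Enemy Search

To prove Theorem 4, we expand (2) around a current candidate. The part that couples data and query is then close to an inner product of short vectors, which can be looked up after a random projection. Repeated recentring is used for $\ell_p$ search by Bartal & Gottlieb (2019) and Krauthgamer et al. (2025). The lookup follows Indyk & Motwani (1998).

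**Lemma 7 (Lookup)** *Fix $\eta\in(0,1)$. Suppose we are given at most $m$ vectors $\mathbf F_a$ in the Euclidean unit ball, and reals $\alpha_a$. Let $\mathbf R$ have $n=O(\eta^{-2}\log m)$ rows and i.i.d. $\mathcal N(0,1/n)$ entries. There is a table with $m^{O_\eta(1)}$ entries such that, for each $\mathbf G$ in the unit ball, with probability at least $1/2$ the entry addressed by $\mathbf{RG}$ minimises $\alpha_a+\langle\mathbf F_a,\mathbf G\rangle$ to within $4\eta$.*

**Proof of Lemma 7.** For any fixed $\mathbf x$,
$$\Pr\Big(\big|\|\mathbf{Rx}\|_2^2-\|\mathbf x\|_2^2\big|>\eta\|\mathbf x\|_2^2\Big)\le2\exp\Big(-\frac n2\Big(\frac{\eta^2}2-\frac{\eta^3}3\Big)\Big)$$
(Dasgupta & Gupta, 2003; in this form, Shi et al., 2012, Lemma 10). Apply this to $\mathbf G$, all $\mathbf F_a$ and all $\mathbf F_a\pm\mathbf G$. With probability at least $1/2$, the vectors $\mathbf{RG}$ and $\mathbf{RF}_a$ have norm at most $\sqrt2$ and, by polarisation, $|\langle\mathbf{RF}_a,\mathbf{RG}\rangle-\langle\mathbf F_a,\mathbf G\rangle|\le\eta$ for all $a$.

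Round $\mathbf{RG}$ to the nearest point $\mathbf u$ of $(\eta/\sqrt n)\mathbb Z^n$. This moves it by at most $\eta/2$, so $\|\mathbf u\|_2\le2$ and each inner product changes by at most $\eta$. Comparing volumes shows that there are $(O(1)/\eta)^n$ such lattice points. For each of them, store a minimiser of $\alpha_a+\langle\mathbf{RF}_a,\mathbf u\rangle$. ∎

For $z\in\mathbb R$ and $R>0$, put $\omega_z(R)=R^2(|z|+R)^{p-2}$, and put $\omega_z(0)=0$. With $p_-=\min\{p,2\}$ and $p_+=\max\{p,2\}$,
$$\theta^{p_-}\omega_z(R)\le\omega_z(\theta R)\le\theta^{p_+}\omega_z(R)\qquad(\theta\ge1).\tag{5}$$
In particular $\omega_z(R)/R$ is increasing. We also use the standard estimates
$$|D_z'(h)|\asymp\omega_z(|h|)/|h|,\qquad D_z(h)\asymp\omega_z(|h|).\tag{6}$$
To check the first, note that $D_z'(h)=f'(z+h)-f'(z)$. If $|h|\le|z|/2$, apply the mean value theorem. Otherwise rescale to $|h|=1$ and $|z|\le2$, where both sides are continuous and positive. The second estimate follows by integration and (5).

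**Lemma 8 (Rounding the ratio)** *There are $\kappa_0\in(0,1]$ and $\lambda>1$, depending only on $p$, with the following property. If $\kappa'$ is the least of $\kappa_0,\kappa_0\lambda,\kappa_0\lambda^2,\dots$ that is at least $\kappa$, then $j_\kappa\le j_{\kappa'}\le\frac65j_\kappa$.*

**Proof of Lemma 8.** By convexity, $\kappa^{-1}D_w(-\kappa h)$ is nondecreasing in $\kappa$. This gives the first inequality.

By (6), $hD_w'(h)\le CD_w(h)$ for some $C=C(p)$. Hence $D_w(\theta h)\le\theta^CD_w(h)$ for $\theta\ge1$, and choosing $\lambda^C\le6/5$ settles the case $\kappa\ge\kappa_0$. For $\kappa<\kappa_0$, (5) and (6) give
$$\kappa_0^{-1}D_w(-\kappa_0h)\lesssim\kappa_0^{p_--1}D_w(h).$$
Since $p_->1$, the left side is at most $D_w(h)/5$ when $\kappa_0$ is small. Then $j_{\kappa_0}(w,w+h)\le\frac65D_w(h)\le\frac65j_\kappa(w,w+h)$. ∎

**Lemma 9 (Local estimates)** *Let $\kappa\ge\kappa_0$, $j=j_\kappa$ and $\Omega_z(R)=\omega_z(\kappa R)/\kappa$. With constants independent of $\kappa$:*

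1. *$j(w,v)\asymp\Omega_w(|v-w|)$.*
2. *$\Omega_z(|\xi|)\lesssim j(z+\xi,z+\zeta)+j(z,z+\zeta)$.*
3. *On $[-R,R]^2$, both partial derivatives of $(\xi,\zeta)\mapsto j(z+\xi,z+\zeta)$ are $O(\Omega_z(R)/R)$.*

**Proof of Lemma 9.** The function $\Omega_z$ also satisfies (5), and $\omega_z\lesssim\Omega_z$ because $\kappa\ge\kappa_0$. The first claim now follows from (1) and (6).

If $|\xi|\le2|\zeta|$, then $\Omega_z(|\xi|)\lesssim\Omega_z(|\zeta|)\asymp j(z,z+\zeta)$. Otherwise $|\zeta-\xi|\ge|\xi|/2$, so $j(z+\xi,z+\zeta)\gtrsim\Omega_{z+\xi}(|\xi|)$. This is comparable to $\Omega_z(|\xi|)$, because $|z+\xi|+\kappa|\xi|$ and $|z|+\kappa|\xi|$ are within a factor $1+1/\kappa_0$. This proves the second claim.

The first line of (1) is unchanged when an affine function is added to $f$. Therefore
$$j(z+\xi,z+\zeta)=D_z(\zeta)+\kappa^{-1}D_z\big((1+\kappa)\xi-\kappa\zeta\big)-(1+\kappa^{-1})D_z(\xi).$$
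Each partial derivative is a combination of two values of $D_z'$. The coefficients have size at most $1+1/\kappa_0$, and the arguments have size $O(\kappa R)$. By (5) and (6), the derivative is $O(\omega_z(\kappa R)/(\kappa R))=O(\Omega_z(R)/R)$. ∎

**Proof of Theorem 4.** Divide the enemies of $b$ into $O(L)$ groups according to the rounded value $\kappa_a'$, and put
$$\Psi_a=\frac{s_a}{r_b}+\sum_kj_{\kappa_a'}(w_{ak},v_k).$$
By Lemmas 3 and 8, $E_a+E_b\le r_b\Psi_a\le\frac65(E_a+E_b)$ and $2^{-O(L)}\le\Psi_a\le2^{O(L)}$. It suffices to minimise $\Psi_a$ to within a factor $5/4$ in each group and return the best result. Fix a group, use the notation of Lemma 9, and let $\Psi^*$ be the minimum in the group.

*Step 1: localisation.* Fix an index $c$ in the group and a power of two $T$. Consider queries with $\Psi_c\le T$. Put
$$\mathbf z=\mathbf w_c,\qquad\boldsymbol\xi_a=\mathbf w_a-\mathbf z,\qquad\boldsymbol\zeta=\mathbf v-\mathbf z,\qquad V(\boldsymbol\xi)=\sum_k\Omega_{z_k}(|\xi_k|).$$
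By the first two parts of Lemma 9, there is $K=K(p)$ such that $V(\boldsymbol\zeta)\le KT$, and such that $V(\boldsymbol\xi_a)\le KT$ whenever $\Psi_a\le T$. Let $\mathcal A$ be the set of indices in the group with $V(\boldsymbol\xi_a)\le KT$. It contains the minimiser, and it does not depend on the query.

Define
$$I_k(\xi,\zeta)=j(z_k+\xi,z_k+\zeta)-j(z_k+\xi,z_k)-j(z_k,z_k+\zeta).$$
Then
$$\Psi_a=\alpha_a+\beta+\sum_kI_k(\xi_{ak},\zeta_k),\tag{7}$$
where $\alpha_a=s_a/r_b+\sum_kj(w_{ak},z_k)$ does not depend on the query and $\beta=\sum_kj(z_k,v_k)$ does not depend on $a$. The function $I_k$ vanishes on both axes. By Lemma 9, its partial derivatives on $[-R,R]^2$ are $O(\Omega_{z_k}(R)/R)$. On that square we thus have
$$|I_k(\xi,\zeta)|\lesssim\frac{\min\{|\xi|,|\zeta|\}}R\,\Omega_{z_k}(R).\tag{8}$$

*Step 2: an inner product.* Let $\epsilon\in(0,1/2)$ be a constant, chosen below. Each $\xi_{ak}$ is a ratio of $O(L)$-bit integers. If it is nonzero, it can therefore be rounded towards zero to an element $\hat\xi_{ak}$ of
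$$\Gamma=\{\pm(1+\epsilon)^\ell:\ \ell\in\mathbb Z,\ |\ell|\le O(L/\epsilon)\}$$
with relative error at most $\epsilon$. Put $\hat\xi_{ak}=0$ if $\xi_{ak}=0$. Define vectors indexed by $(k,\tau)\in\{1,\dots,d\}\times\Gamma$:
$$
\begin{aligned}
\mathbf F_a(k,\tau)&=\sqrt{\Omega_{z_k}(|\tau|)}\ \mathbf 1[\tau=\hat\xi_{ak}],\\
\mathbf G(k,\tau)&=\frac{I_k(\tau,\zeta_k)}{\sqrt{\Omega_{z_k}(|\tau|)}}\ \mathbf 1\big[\epsilon|\zeta_k|\le|\tau|\le|\zeta_k|/\epsilon\big].
\end{aligned}
$$
For $a\in\mathcal A$ we have $\|\mathbf F_a\|_2^2\le V(\boldsymbol\xi_a)\le KT$. For each $k$, the vector $\mathbf G$ has $O_\epsilon(1)$ nonzero entries. By (5) and (8), the square of each is $O_\epsilon(\Omega_{z_k}(|\zeta_k|))$. Hence $\|\mathbf G\|_2^2=O_\epsilon(T)$.

We now compare $\langle\mathbf F_a,\mathbf G\rangle$ with the sum in (7), one coordinate $k$ at a time. Both contributions vanish if $\xi_{ak}\zeta_k=0$. Otherwise let $R=\max\{|\xi_{ak}|,|\zeta_k|\}$. Replacing $\xi_{ak}$ by $\hat\xi_{ak}$ changes $I_k$ by $O(\epsilon\,\Omega_{z_k}(R))$.

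The inner product contains the term $I_k(\hat\xi_{ak},\zeta_k)$ unless the indicator in $\mathbf G$ removes it. In that case $\min\{|\hat\xi_{ak}|,|\zeta_k|\}\le\epsilon R$, and by (8) the removed term is also $O(\epsilon\,\Omega_{z_k}(R))$. Summing over $k$ gives
$$\Big|\sum_kI_k(\xi_{ak},\zeta_k)-\langle\mathbf F_a,\mathbf G\rangle\Big|\lesssim\epsilon\big(V(\boldsymbol\xi_a)+V(\boldsymbol\zeta)\big)\le2K\epsilon T,$$
with an implied constant independent of $\epsilon$. Choose $\epsilon=\epsilon(p)$ so that the left side is at most $T/80$.

*Step 3: lookup.* Rescale the vectors into the unit ball, and rescale the $\alpha_a$ accordingly. Lemma 7, with a small $\eta=\eta(p)$, gives a table that minimises $\alpha_a+\langle\mathbf F_a,\mathbf G\rangle$ over $\mathcal A$ to within $T/40$, with probability at least $1/2$. By (7), its answer then satisfies
$$\Psi_a\le\Psi^*+T/20.\tag{9}$$
Keep $M$ independent copies, evaluate $\Psi$ at each answer, and take the best. An address outside a table is treated as returning $c$. Now (9) fails with probability at most $2^{-M}$. We build these tables independently for all $O(mL)$ pairs $(c,T)$.

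*Step 4: descent.* Start from a stored index $c$ in the group. Take $T\in[\Psi_c,2\Psi_c)$ and obtain $a$ from the tables of $(c,T)$. If $\Psi_a\le0.9\Psi_c$, replace $c$ by $a$ and repeat. Otherwise return $c$. In the latter case, (9) gives
$$0.9\Psi_c<\Psi^*+0.1\Psi_c,$$
so $\Psi_c\le\frac54\Psi^*$.

There are $O(L)$ iterations in each group, and so $O(L^2)$ in total. No table is consulted twice, so each is independent of the preceding iterations. The failure probability is therefore $O(L^22^{-M})$.

The vector $\mathbf G$ has $O(dL)$ coordinates and is computed from $\mathbf q$ and the two examples $b,c$. An iteration reads $M$ table entries and the examples that they name. On the RAM, an entry is located by binary search. This gives the stated costs. ∎

## 5. Lower Bounds

The second part of Theorem 5 fails at both ends of the range of $p$, and it fails immediately beyond the maximum margin. We use the rectangle method for data structures (Miltersen et al., 1998) with an expansion estimate, as Panigrahy et al. (2010) do for near neighbour search. The encoding of partial matches in $\ell_\infty$ is due to Indyk (2001). The new point is that the label remains hard to compute when every query is covered and the balls are disjoint.

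**Theorem 10 (Sharpness)** *Let $m$ be even and sufficiently large, and let $d\ge2000\ln m$. Consider any of the following tasks on binary datasets of $m$ points in dimension at most $2d+1$.*

1. *For $p=\infty$, attain the common margin $\gamma^*/2$, where $L=O(\log d)$.*
2. *For $p=1$, attain a given feasible common margin, where $L=O(\log d)$.*
3. *For $1<p<\infty$ and $\eta\in(0,1)$, output the label of the nearest neighbour whenever that neighbour is unique and within distance $(1+\eta)\gamma^*$. Coordinates are integers of $O(\log(d/\eta))$ bits.*

*A randomised scheme with $\sigma\ge2$ cells of $W$ bits, correct on each required query with probability at least $2/3$, must read*
$$t=\Omega\left(\min\left\{\frac{\sqrt{d/\log m}}{\log\sigma},\ \frac mW\right\}\right)$$
*cells.*

For example, take $d=\lceil m^{2/3}\rceil$, polynomial space and $W=O(d\log m)$. Each task needs $\Omega(m^{1/3}/\log^{3/2}m)$ accesses, even when $\eta=1/m$. At the same precision, Theorem 5 uses $O(\log^3m\log\log m)$.

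**Proof of Theorem 10.** Put $\theta=\sqrt{6\ln m/d}\le1/16$. Draw patterns $\pi_1,\dots,\pi_m\in\{-1,0,1\}^d$ with independent entries, each equal to $+1$ and to $-1$ with probability $\theta/2$. Label half of the patterns $+1$ and half $-1$.

A query $\mathbf q\in\{\pm1\}^d$ *matches* a pattern if it agrees with all its nonzero entries. Two patterns *conflict* if they have opposite nonzero entries in some coordinate. A given pair fails to conflict with probability at most $e^{-d\theta^2/2}=m^{-3}$. So all pairs conflict with probability at least $1-1/m$. On this event, each task recovers the label of a matched pattern, as follows.

1. Put $\mathbf x_i=2\pi_i$. A matching query is at $\ell_\infty$ distance $1$, and $\gamma^*=2$.
2. Encode $+1$ as $(1,0)$ and $-1$ as $(0,1)$. Encode $0$ as $(0,0)$ in the positive class and as $(1,1)$ in the negative class. Append the coordinate $y_in_i$, where $n_i$ is the number of nonzero entries of $\pi_i$, and append $0$ to the query. A matching query is at $\ell_1$ distance $d$. Enemies with $k\ge1$ conflicting coordinates are at distance $2d+2k$. Thus the radius $d$ is feasible.
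3. Put $\mathbf x_i=(2\pi_i,y_iH)$ with $H=\lceil d/\eta\rceil$, so that $\gamma^*\ge H$. If $\mathbf q$ disagrees with $k$ nonzero entries of $\pi_i$, then $\|(\mathbf q,0)-\mathbf x_i\|^p=H^p+d+(3^p-1)k$. The matched pattern is the unique nearest neighbour, at distance at most $H+d\le(1+\eta)\gamma^*$.

Let $\mu$ be the uniform distribution on queries, let $\nu$ be the law of the patterns, and put $P_0=\mu\times\nu$. Under $P_\pm$, draw the patterns, choose a uniform pattern with label $\pm1$, and choose a uniform query matching it. Fill the memory arbitrarily when some pair does not conflict. We can fix the scheme's random bits so that it succeeds with probability at least $\frac23(1-\frac1m)$ under $\frac12(P_++P_-)$.

A *transcript* lists the $t$ addresses read, their contents and the output. Its laws under $P_+$ and $P_-$ must have total variation distance at least $\frac13-\frac4{3m}$. We contradict this under the assumptions $t\log_2\sigma\le1/(2\theta)$ and $tW\le c_0m$, where $c_0$ is a small absolute constant.

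The inputs producing a transcript form a product $U\times Z$ of a set of queries and a set of datasets. A fixed dataset is consistent with at most $2\sigma^t$ transcripts, and a fixed query with at most $2^{tW}$. Hence the transcripts satisfying
$$\mu(U)\ge\frac1{200\sigma^t},\qquad\nu(Z)\ge\frac{2^{-tW}}{100}\tag{10}$$
have total $P_0$-probability at least $0.98$.

Fix one of them. Then $\mu(U)\ge2^{-1/\theta}$. Put
$$X(\pi)=\frac{\Pr_\mu(\mathbf q\in U\mid\mathbf q\text{ matches }\pi)}{\mu(U)},$$
so that $\mathbb EX=1$. Two queries drawn independently to match one random pattern are uniform and $\theta$-correlated. By the small-set expansion theorem (O'Donnell, 2014, Chapter 9), they both lie in $U$ with probability at most $\mu(U)^{2/(1+\theta)}$. Thus $\mathbb EX^2\le\mu(U)^{-2\theta}\le4$.

Since $X\ge0$, it follows that $\mathbb Ee^{-\lambda X}\le e^{-\lambda+2\lambda^2}$ for $\lambda\ge0$. Let $\bar X_\pm$ be the average of $X$ over the $m/2$ patterns with label $\pm1$. Taking $\lambda=1/400$ gives
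$$\Pr(\bar X_\pm<0.99)\le e^{-m/160000}\le\nu(Z)/100,$$
for small $c_0$ and large $m$. Consequently, for both signs,
$$P_\pm(U\times Z)=\mu(U)\,\mathbb E[\mathbf 1_Z\bar X_\pm]\ge0.99^2\,P_0(U\times Z).$$
Summing over (10), the two laws of the transcript share mass at least $0.98\cdot0.99^2>0.9$. Their distance is below $0.1$, a contradiction. ∎

## 6. Conclusion

For $1<p<\infty$, maximum margin does not require finding the nearest neighbour. Any feasible margins can be attained with polynomial space and with prediction time polylogarithmic in the number of examples. The reason is that disjointness makes the sum of two excesses behave like a distance. A constant factor approximation to that distance either confirms the current label or halves the current excess.

Theorem 10 shows that the range of $p$ and the radius are sharp for memory accesses. It does not exclude time polynomial in $d$ and $\log m$ for $\ell_1$ or $\ell_\infty$, and that question remains open. We have also not determined the best exponent of space, even in the Euclidean case.
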